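# Two-Stage Zero-Error Learning of Low-Degree Graphs via Edge-Detecting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-detecting test reveals whether a chosen set of vertices spans an edge of an unknown graph. Ta and Scarlett analyze their design for Erdős–Rényi graphs by fixing a typical graph and then drawing the tests. We ask what remains true when the tests are fixed first, and the graph is the worst one with $n$ vertices, at most $k$ edges and maximum degree at most $\Delta\le\sqrt k$. In their sparsity regime, every design with $O(k\log n)$ tests can be forced to leave $\Omega(n\sqrt k/\log n)$ possibly defective pairs. However, for the final level of their design, all but $O(k)$ of these pairs always meet a set of $O(\sqrt k)$ vertices. Using this structure, we show that the number of tests needed for deterministic two-stage recovery is
$$\min\{k\Delta^{1/5}+k^{3/4}\Delta,\ k^{3/4}\sqrt n\}$$
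to within a factor $O(\log n)$. A hidden matching can be learned deterministically in two stages with an optimal $\Theta(n\log n)$ tests, improving the $O(n^{3/2})$ bound of Alon, Beigel, Kasif, Rudich and Sudakov.

## I. Introduction

In graph learning via edge-detecting queries, one must identify a hidden graph by testing vertex subsets. A test is positive exactly when the subset contains both endpoints of some edge. The model describes experiments on reacting chemicals and gap closing in genome sequencing [4]. It is a form of group testing whose items are pairs of vertices.

Erdős–Rényi graphs with about $k$ edges can be learned with high probability from $O(k\log n)$ non-adaptive tests [2]. Ta and Scarlett [1] achieve this with a fast decoder, which maintains the *possibly defective* pairs: those that no negative test has ruled out. They use the randomness of the graph only to place it in a deterministic *typical set*. For each typical graph, they then prove that most designs keep the possibly defective set small.

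This paper exchanges the two quantifiers. *For one fixed design, what does the possibly defective set look like on the worst graph with a typical edge count and maximum degree, and how many further tests are needed to resolve it?*

In standard group testing the exchange is free. One design with $O(K\log N)$ tests confines every set of $K$ defectives among $N$ items to a list of size $O(K)$, and a second stage tests the list individually [7], [8]. Graphs behave differently, for three reasons:

- A vertex takes part in only about $\sqrt k\log n$ tests. An adversary can spend one edge on each of them, after which all pairs at that vertex remain possibly defective.
- The second stage must therefore pool vertices. Its pools must avoid edges that have not yet been located.
- The adversary can also arrange the remaining uncertainty into cliques, which makes safe pools small. This is the source of the exponent $1/5$.

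### A. Related Work

Li, Fresacher and Scarlett [2] studied non-adaptive learning of Erdős–Rényi graphs. Binary splitting [8], [9] was adapted to this problem in [1]. It has since been extended to hypergraphs [6] and refined to give $O(k\log n)$ decoding time [5]. All of these graph learning results allow a small error probability.

With full adaptivity, zero error is achievable with $O(n\log n)$ tests for Hamiltonian cycles [11] and $O(k\log n)$ tests for general graphs [10]. For few stages, the closest work is that of Alon, Beigel, Kasif, Rudich and Sudakov [4] on matchings. They showed that one deterministic stage needs $\Theta(n^2)$ tests, whereas one randomized stage needs $\Theta(n\log n)$. Their deterministic schemes use $O(n^{3/2})$ tests in two stages and $n^{1+1/(2r-2)}\,\mathrm{polylog}\,n$ tests in $r$ stages, with no matching lower bound.

Abasi and Bshouty [3] gave a non-constructive deterministic two-stage scheme with $O(k^2\log n)$ tests for all graphs with $k$ edges. They proved it optimal up to a factor $\log k$ when degrees are unrestricted. We borrow two ideas from [3]. One is a union bound over pairs of edge sets. The other, from their randomized two-stage scheme, is to single out the vertices of high degree in the candidate graph and test them against independent sets.

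Our Lemma 2 adapts the code constructions of [12], [13] to proper colorings. Lemma 7(a) extends Bassalygo's bound for superimposed codes (see [14]). Lemma 7(b) begins with a weighting of tests in the spirit of the lower bound in [4].

### B. Overview of Techniques and Contributions

Define
$$\Psi:=\min\{k\Delta^{1/5}+k^{3/4}\Delta,\ k^{3/4}\sqrt n\}.\tag{1}$$
We prove that deterministic two-stage recovery needs $\Omega(\Psi)$ tests, and that $O(\Psi\log n)$ tests suffice. The following outline ignores logarithms.

*a) Structure of the possibly defective set.* Repeat the final level of the design of [1] until it has $Lk$ tests. Theorem 1 shows that, for all graphs at once, the false candidates consist of $O(\sqrt k/L)$ stars and $O(k/L)$ other pairs. The second stage resolves each star with $\min\{n,\sqrt{k\Delta/L}+\Delta^2\}$ tests. Optimizing over $L$ gives (1), as stated in Theorem 2.

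*b) A matching adversary.* Against any first stage with $Lk$ tests, we greedily build a graph that leaves this many stars undetermined (Theorem 3). It can also leave a union of about $\Delta$ cliques undetermined. We then show that on the resulting candidate graphs, pooling saves at most a constant factor over testing pairs individually (Theorem 4).

| Reference | Graphs | Stages | Number of tests |
|---|---|---|---|
| [4] | matchings | 1 | $\Theta(n^2)$ |
| [4] | matchings | 2 | $O(n^{3/2})$ |
| [4] | matchings | $r$ | $n^{1+1/(2r-2)}\,\mathrm{polylog}\,n$ |
| [3] | $k$ edges | 2 | $O(k^2\log n)$ |
| **Corollary 1** | matchings, bounded degree | 2 | $\Theta(n\log n)$ |
| **Theorems 2 and 4** | $k$ edges, degree $\Delta\le\sqrt k$ | 2 | $\Omega(\Psi)$ and $O(\Psi\log n)$ |
| **Theorem 2** | $k$ edges, degree $\Delta\le\sqrt k$ | 3 | $O(k\log n)$ |

*Table I. Deterministic graph learning with few stages.*

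## II. Problem Setup and Preliminaries

The vertex set is $V=[n]$, and a graph is identified with its edge set. A test $Q\subseteq V$ is *positive* if it contains an edge of the hidden graph, and *negative* otherwise. A *design* is a list of tests. An *$r$-stage scheme* deterministically performs $r$ designs, each chosen from the earlier outcomes, and must always output the hidden graph.

We write $\log$ for $\log_2$. Implied constants are absolute, except in the two corollaries, where they may depend on the constants in the hypotheses.

### A. The Graph Class

Let $\mathcal G=\mathcal G(n,k,\Delta)$ be the class of graphs on $V$ with at most $k$ edges and maximum degree at most $\Delta$. We assume throughout that
$$1\le\Delta\le\sqrt k,\qquad k\le n\Delta/2.\tag{2}$$
These conditions imply $\Delta\le n/2$ and $k\le n^2/4$. Let $T_r(\mathcal G)$ be the least worst-case total number of tests of an $r$-stage scheme for $\mathcal G$. We write $\mathcal D(n,\Delta):=\mathcal G(n,\lfloor n\Delta/2\rfloor,\Delta)$ for the class of all graphs of maximum degree at most $\Delta$.

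In [1], the expected number of edges is $\bar k=\Theta(n^{2\theta})$ with $\theta\in(0,1)$. A typical graph [1, Definition 1] has $(1+o(1))\bar k$ edges and maximum degree at most $10\sqrt{\bar k}$. It therefore lies in $\mathcal G$ with $k=\lceil100\bar k\rceil$ and $\Delta=\lfloor\sqrt k\rfloor$, and our upper bounds apply to the whole typical set. The other typicality conditions depend on the vertex labels. Our lower bounds concern $\mathcal G$ and do not impose them.

**Lemma 1.** *For every $r$, we have $T_r(\mathcal G)\ge k$. If $\Delta\le\sqrt n$, then $T_r(\mathcal D(n,\Delta))=\Omega(n\Delta\log n)$.*

*Proof.* A scheme with $T$ tests distinguishes at most $2^T$ graphs. There is a regular or nearly regular graph with $\lfloor n\Delta/2\rfloor$ edges and maximum degree $\Delta$. Hence $\mathcal G$ contains a graph with $k$ edges, together with its $2^k$ subgraphs.

For the second claim, take $\Delta+1$ disjoint vertex sets of size $a=\lfloor n/(\Delta+1)\rfloor$, and join each two by any perfect matching. This gives $(a!)^{\Delta(\Delta+1)/2}=2^{\Omega(n\Delta\log n)}$ graphs for large $n$. ∎

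### B. Possibly Defective Pairs

Given a design, let $\mathcal{PD}(G)$ be the graph of all pairs that lie in no test negative for $G$. It can be computed from the outcomes. We call the pairs in $\mathcal{PD}(G)\setminus G$ *false*. The following facts are immediate.

- **(P1)** If $G\subseteq G'$, then $G\subseteq\mathcal{PD}(G)\subseteq\mathcal{PD}(G')$.
- **(P2)** If $H\subseteq\mathcal{PD}(G)$, then $G$ and $G\cup H$ give the same outcomes.

## III. A Two-Stage Scheme

Set $h:=\lceil\sqrt k\rceil$. A vertex is *heavy* if its degree in $\mathcal{PD}(G)$ exceeds $4h$.

### A. Testing Procedure

The first stage has an integer parameter $f\in[1,k]$. For $f=k$, it is the final level of [1, Algorithm 1], up to the choice of constants.

> **Algorithm 1: First stage**
>
> 1. Set $s\gets32h$ and $R\gets\lceil320\,sk\ln n/f\rceil$.
> 2. In each of $R$ independent repetitions, create $s$ tests and place every vertex in one of them, independently and uniformly.

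This uses $Rs=O(k^2\log n/f)$ tests. The design is drawn once and then fixed for all graphs.

### B. Second Stage and Decoding Procedure

The pools of the second stage come from the following lemma.

**Lemma 2.** *Let $\Gamma$ be a graph with at most $n$ vertices and maximum degree at most $D$, and let $\ell:=4\Delta\lceil\log n\rceil$. In deterministic polynomial time, one can find $\ell$ proper colorings of $\Gamma$ with $D+2\Delta$ colors such that any two vertices share a color in fewer than $\ell/\Delta$ of them.*

*Proof.* Process the vertices in order, choosing the $\ell$ colors of the current vertex $u$ one at a time. For an earlier vertex $w$, let $a(w)$ count its agreements with $u$ so far, and set $\Phi:=\sum_w2^{a(w)}$. Initially $\Phi\le n$.

In each coloring, at least $2\Delta$ colors are unused by the earlier neighbors of $u$. The increases in $\Phi$ that these colors would cause sum to at most $\Phi$. Choose one that increases $\Phi$ by at most $\Phi/(2\Delta)$. At the end, every earlier $w$ satisfies
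$$2^{a(w)}\le n\,\mathrm e^{\ell/(2\Delta)}\le(2\mathrm e^2)^{\lceil\log n\rceil}<16^{\lceil\log n\rceil}=2^{\ell/\Delta}.\qquad∎$$

> **Algorithm 2: Second stage and decoding**
>
> 1. Compute $\mathcal{PD}=\mathcal{PD}(G)$ and the set $B$ of heavy vertices.
> 2. Set $D\gets2\Delta+\lceil\sqrt{f/(\Delta\log n)}\rceil$. Let $Z$ be the set of vertices outside $B$ with more than $D$ $\mathcal{PD}$-neighbors outside $B$. Set $V'\gets V\setminus(B\cup Z)$.
> 3. Apply Lemma 2 to the induced graph $\mathcal{PD}[V']$.
> 4. Test individually each pair of $\mathcal{PD}$ that avoids $B$ or lies inside $B\cup Z$. In the same stage, test $\{v\}\cup I$ for every $v\in B$ and every color class $I$ of every coloring.
> 5. Output the individually tested pairs that were positive. Also output each pair $vu$ with $v\in B$ and $u\in V'$ for which all $\ell$ tests $\{v\}\cup I$ with $u\in I$ were positive.

### C. Algorithmic Guarantees

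**Theorem 1.** *With probability at least $1-n^{-k}$, the design of Algorithm 1 has the following property simultaneously for all $G\in\mathcal G$. There are at most $2f/h$ heavy vertices, and at most $9f$ false pairs contain no heavy vertex.*

**Theorem 2.** *Under (2), the following hold.*

*(a)* $T_2(\mathcal G)=O\big(k\log n+k\Delta^{1/5}\log^{4/5}n+k^{3/4}\Delta\log n\big)$.

*(b)* $T_2(\mathcal G)=O(\Psi\log n)$.

*(c)* $T_3(\mathcal G)=O(k\log n)$.

**Remark 1.** As in [3], and unlike the designs in [4], the first stage is obtained by the probabilistic method. The output of Algorithm 2 is correct for any first stage; only its number of tests depends on the draw. Given the design, the two-stage schemes run in time polynomial in $n$. We do not obtain the fast decoding of [1], [5].

A union bound over all graphs requires an exponentially small failure probability, which a variance bound of the kind used in [1] does not provide. The next lemma supplies it.

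**Lemma 3.** *Let $G\in\mathcal G$. Let $F$ be a set of $f$ non-edges of $G$ with maximum degree at most $h$. In one repetition of Algorithm 1, the probability that no negative test contains a pair of $F$ is at most $\exp(-f/(64s))$.*

*Proof.* Say that a test *succeeds* if it is negative and contains a pair of $F$. Let $\mathcal E$ be the event that no test succeeds. Reveal the tests $Q_1,\dots,Q_{s/2}$ in order, and let $V_j:=V\setminus(Q_1\cup\dots\cup Q_{j-1})$. Given the earlier tests, $Q_j$ contains each vertex of $V_j$ independently with probability
$$p_j=\frac1{s-j+1}\in\Big[\frac1s,\frac1{16h}\Big].$$

Fix $e\in F[V_j]$. At most $4h$ other edges of $G\cup F$ meet $e$, and at most $2k$ are disjoint from it. Hence $e$ is the only edge of $G\cup F$ in $Q_j$ with conditional probability at least
$$p_j^2(1-4hp_j-2kp_j^2)\ge\frac1{2s^2}.$$
These events are disjoint for different $e$. So $Q_j$ succeeds with conditional probability $\pi_j\ge|F[V_j]|/(2s^2)$.

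Set $Y:=|F[V_{s/2+1}]|$ and $\eta:=1/(4s)$. Then $\sum_{j\le s/2}\pi_j\ge\eta Y$. Since $(1-\pi_j)\mathrm e^{\pi_j}\le1$, successive conditioning gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm e^{\eta Y}]\le\mathbb E\Big[\prod_{j\le s/2}\mathbf 1\{Q_j\text{ does not succeed}\}\,\mathrm e^{\pi_j}\Big]\le1.$$
By Cauchy–Schwarz, $\mathbb P[\mathcal E]^2\le\mathbb E[\mathrm e^{-\eta Y}]$.

Each vertex lies in $V_{s/2+1}$ independently with probability $1/2$, so $\mathbb EY=f/4$. A vertex $v$ affects $Y$ by at most $\deg_F(v)$, and $\sum_v\deg_F(v)^2\le2fh$. By (A1) in the Appendix and $\eta h\le1/2$,
$$\mathbb E[\mathrm e^{-\eta Y}]\le\exp(-\eta f/4+\eta^2fh/4)\le\exp(-\eta f/8).$$
Taking square roots proves the lemma. ∎

*Proof of Theorem 1.* There are at most $n^{4k}$ pairs $(G,F)$ as in Lemma 3. For each of them,
$$\mathbb P[F\subseteq\mathcal{PD}(G)]\le\exp(-Rf/(64s))\le n^{-5k}.$$
So with probability at least $1-n^{-k}$, none of these inclusions holds. Assume this, and fix any $G\in\mathcal G$.

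Let $F$ be an inclusion-maximal set of false pairs with maximum degree at most $h$. Then $|F|<f$. The set $B_0$ of vertices with $F$-degree exactly $h$ satisfies $|B_0|\le2f/h\le2h$. By maximality, every false pair outside $F$ meets $B_0$.

A vertex outside $B_0$ therefore has $\mathcal{PD}$-degree at most $\Delta+h+|B_0|\le4h$. Thus all heavy vertices lie in $B_0$. A false pair with no heavy vertex either lies in $F$ or meets a non-heavy vertex of $B_0$. There are at most $f+4h|B_0|\le9f$ such pairs. ∎

*Proof of Theorem 2.* Fix a first stage with the property in Theorem 1.

**Correctness of Algorithm 2.** Every pair of $\mathcal{PD}$ is tested individually unless it joins some $v\in B$ to some $u\in V'$. If such a pair $vu$ is an edge, all its tests are positive.

Suppose instead that $v\in B$ and $u\in V'$ are non-adjacent. Each of the at most $\Delta$ neighbors of $v$ in $V'$ shares a color with $u$ in fewer than $\ell/\Delta$ colorings. So some color class $I\ni u$ contains no neighbor of $v$. This class is independent in $\mathcal{PD}\supseteq G$, and hence $\{v\}\cup I$ is negative.

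**Part (a).** Each vertex of $Z$ lies in more than $D-\Delta\ge D/2$ false pairs avoiding $B$, so $|Z|\le36f/D$. The second stage therefore has at most
$$k+9f+|B|^2+|B|\Big(\frac{36f}D+(D+2\Delta)\ell\Big)=O\Big(k+\frac f{\sqrt k}\big(\sqrt{f\Delta\log n}+\Delta^2\log n\big)\Big)$$
tests. Take $f=\lceil k/L\rceil$ with $1\le L\le k$. The total over both stages is
$$O\Big(Lk\log n+\frac{k\sqrt{\Delta\log n}}{L^{3/2}}+\frac{\sqrt k\,\Delta^2\log n}L\Big).$$
For $L=\max\{1,(\Delta/\log n)^{1/5},\Delta k^{-1/4}\}$, the first term dominates, and (a) follows.

**Part (b).** Given (a), it remains to prove the bound $O(k^{3/4}\sqrt n\log n)$. Let $L=\sqrt n\,k^{-1/4}\ge1$. If $L>k$, then $k^{3/4}\sqrt n>k^2$ and (a) suffices. Otherwise take $f=\lceil k/L\rceil$ and test all of $\mathcal{PD}$ individually. The first stage has $O(Lk\log n)$ tests, and the second has at most $10k+n|B|=O(Lk)$.

**Part (c).** Take $f=k$, so that $|B|\le2h$. The graph $\Gamma:=\mathcal{PD}[V\setminus B]$ has maximum degree at most $4h$. Sample its vertices independently with probability $p=1/(12h)$. Let $I$ consist of the sampled vertices with no sampled $\Gamma$-neighbor, so $I$ is independent in $\Gamma$.

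Let $A,A'\subseteq V\setminus B$ be disjoint, with $|A|\le h$ and $|A'|=h$. A given $u\in A'$ is the only sampled vertex among $A$, $A'$ and its own $\Gamma$-neighbors with probability at least $p(1-6hp)=p/2$. These events are disjoint, so $I$ meets $A'$ and misses $A$ with probability at least $1/24$. There are at most $(n+1)^{2h}$ choices of $(A,A')$. Hence some family of $O(h\log n)$ independent sets contains such an $I$ for every choice.

In the second stage, test $\{v\}\cup I$ for all $v\in B$ and all $I$ in this family. This uses $O(k\log n)$ tests. Taking $A$ to be the set of $G$-neighbors of $v$ outside $B$, we see that fewer than $h$ false pairs remain between $v$ and $V\setminus B$. The third stage individually tests the at most $10k+|B|^2+|B|h=O(k)$ remaining pairs. ∎

## IV. Lower Bounds via Masked Stars and Cliques

We now show that the structure in Theorem 1, and the cost of resolving it, are unavoidable. We first construct graphs that defeat a given first stage. We then bound what a second stage can do, and combine the two steps in Theorem 4.

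### A. Masking Pairs in the First Stage

Fix an arbitrary design with at most $T$ tests. Fix an integer $d\in[1,n]$ and a real number $\kappa$ with $0<\kappa\le\min\{T,nd/32\}$. These serve as budgets for degrees and for edges. Define
$$\lambda:=\frac T\kappa\ge1,\qquad\mu:=3\lambda\sqrt\kappa,\qquad b:=\Big\lfloor\frac\kappa\mu\Big\rfloor\le\frac{\sqrt\kappa}3\le\frac n{16}.\tag{3}$$
The first lemma shows that every design can be made balanced on a large set of vertices.

**Lemma 4.** *There is a graph $G_1$ with at most $\kappa$ edges and maximum degree at most $d$, and a set $W$ of at least $3n/8$ vertices of $G_1$-degree less than $d$, with the following property. Let $\mathcal L$ be the multiset of sets $Q\cap W$ of size at least two, where $Q$ ranges over the tests negative for $G_1$. Then every pair lies in at most $\lambda$ members of $\mathcal L$, and every vertex lies in at most $\mu$.*

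*Proof.* Start with $G_1=\emptyset$. While some two vertices of degree less than $d$ lie together in more than $\lambda$ negative tests, join them. Each step makes more than $\lambda$ tests positive, so there are at most $\kappa$ steps. The final set $W_0$ of vertices of degree less than $d$ has size at least $n-2\kappa/d\ge15n/16$.

Let $x_1,x_2,\dots$ be the sizes $|Q\cap W_0|\ge2$ over the negative tests $Q$. Every pair in $W_0$ lies in at most $\lambda$ of these tests, so
$$\sum_ix_i^2\le2\sum_ix_i(x_i-1)\le2\lambda|W_0|^2.$$
By Cauchy–Schwarz, $\sum_ix_i\le\sqrt{2T\lambda}\,|W_0|\le\mu|W_0|/2$. Thus at least half of the vertices of $W_0$ lie in at most $\mu$ of these tests. Let $W$ consist of those vertices. ∎

Fix $G_1$, $W$ and $\mathcal L$. A graph $J$ *masks* a pair $e\subseteq W$ if every member of $\mathcal L$ containing $e$ contains an edge of $J$. In that case $e\in\mathcal{PD}(G)$ for every $G\supseteq G_1\cup J$.

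**Lemma 5 (Stars).** *Let $B\subseteq W$ have size $b$. There is a graph $G_2$ on $W\setminus B$ with at most $\kappa$ edges and maximum degree at most $d$, and a set $X\subseteq W\setminus B$ of at least $n/4$ vertices of $G_2$-degree less than $d$, with the following property. For each $v\in B$, the graph $G_2$ masks all but at most $\mu$ of the pairs $vu$ with $u\in X$.*

*Proof.* At most $b\mu\le\kappa$ members of $\mathcal L$ meet $B$. Process them in turn. Whenever a member has two vertices outside $B$ whose current $G_2$-degrees are less than $d$, put one such pair in $G_2$.

Let $X$ be the set of vertices of $W\setminus B$ with final degree less than $d$. Then $|X|\ge3n/8-b-2\kappa/d\ge n/4$. A member that meets $B$ and contains no edge of $G_2$ has at most one vertex in $X$. Each $v\in B$ lies in at most $\mu$ members, and the claim follows. ∎

This already determines the worst-case size of the possibly defective set.

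**Theorem 3.** *There is a constant $c>0$ such that the following holds whenever $k\le T\le c\sqrt k\min\{k,n\}$. For every design with at most $T$ tests, there are a graph $G\in\mathcal G$ and $\Omega(nk^{3/2}/T)$ pairs $e$ such that $G\cup\{e\}$ lies in $\mathcal G$ and gives the same outcomes as $G$.*

*Proof.* Take $d=\lceil\Delta/2\rceil$ and $\kappa=k/32$, which is admissible by (2). Then $\mu\le17T/\sqrt k\le\min\{\kappa,n/8\}$ for small $c$. Hence $b\ge\kappa/(2\mu)=\Omega(k^{3/2}/T)$.

Apply Lemma 5 to any $B$ of size $b$, and let $G=G_1\cup G_2$. This graph has fewer than $k$ edges and maximum degree at most $2d-1\le\Delta$. The vertices of $B\cup X$ have degree at most $2d-2<\Delta$. At least $bn/8$ pairs between $B$ and $X$ are masked, and (P2) applies to each of them. ∎

**Remark 2.** Any list guaranteed to contain the hidden graph must contain all of these pairs. Theorem 1 gives lists of size $k+O(nk^{3/2}\log n/T)$ with $T$ tests, so the final level of the design of [1] is optimal in this respect up to a logarithm. For matchings, Theorem 3 also shows that a scheme whose second stage only tests individual pairs needs $\Omega(n^{5/4})$ tests.

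The next lemma masks every pair within each of several large sets.

**Lemma 6 (Cliques).** *Suppose that $\kappa=nd/32$ and $144\lambda\le d\le\sqrt n/4$. Set $m:=\lfloor d/2\rfloor$ and $t:=\lfloor\sqrt{n/(8\lambda)}\rfloor$. For every $X\subseteq W$ with $|X|\ge n/4$, there are a set $U\subseteq X$ with $|U|\ge mt/2$, a partition of $U$ into at most $m$ parts, and a graph $J$ of maximum degree at most $3d$ that masks every pair inside each part.*

*Proof.* The hypotheses give
$$mt\le\frac n{16},\qquad mt^2\lambda\le\frac{nd}{16},\qquad t\mu\le\frac3{16}n\sqrt{\lambda d}\le\frac{nd}{64}.\tag{4}$$
We build $m$ disjoint parts of size $t$, one vertex at a time, together with two initially empty graphs $J_1$ and $J_2$. At the start of a step, call a vertex of $X$ *available* if it has not been placed and has $J_1$-degree less than $d$. Call a member of $\mathcal L$ *thin* if it has at most two available vertices.

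**One step.** Let $K$ be the part being built, and suppose that at least $n/8$ vertices are available. For an available $u$, let $\beta(u)$ be the set of vertices of $K$ that share a thin member with $u$. Each vertex of $K$ lies in at most $\mu$ members, so $\sum_u|\beta(u)|\le2t\mu$. Choose an available $u$ with $|\beta(u)|\le16t\mu/n\le d/4$, and do the following.

1. Add to $J_2$ all pairs $uw$ with $w\in\beta(u)$.
2. For each non-thin member that contains $u$ and meets $K$, add to $J_1$ a pair of its available vertices other than $u$.
3. Place $u$ in $K$.

**The construction completes.** A step adds at most $|K|\lambda$ edges to $J_1$, so $|J_1|\le mt^2\lambda/2$ throughout. By (4), at most $mt+2|J_1|/d\le n/8$ vertices of $X$ are ever unavailable. Hence at least $n/8$ are always available.

**Degrees.** All members handled in one step contain $u$. Any other vertex lies in at most $\lambda$ of them, and so gains at most $\lambda$ edges of $J_1$ in that step. Only available vertices gain such edges, so $J_1$ has maximum degree at most $d+\lambda\le2d$.

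Since $|J_2|\le mtd/4$, at most $mt/2$ vertices have $J_2$-degree greater than $d$. Let $U$ consist of the other placed vertices, and set $J:=J_1\cup J_2[U]$. Its maximum degree is at most $3d$.

**Masking.** Let $u,w\in U$ lie in the same part, with $w$ placed first. If $uw\in J_2$, the pair masks itself. Otherwise no member containing $uw$ was thin at the step that placed $u$, and each such member received an edge of $J_1$. ∎

### B. Candidate Graphs on Which Pooling Does Not Help

**Lemma 7.** *Let $P$ be a graph on a subset of $V$, and let $A\subseteq P$ satisfy $|A|\ge8T$, where $T\ge1$. Suppose that one of the following holds.*

*(a) The maximum degree of $P$ is at most $d^2$.*

*(b) Every independent set of $P$ has at most $d$ vertices, and $d\ge6(1+\ln n)$.*

*Then for any design with at most $T$ tests, there are a pair $e\in A$ and a graph $H\subseteq P\setminus\{e\}$ of maximum degree at most $2d$ such that every test containing $e$ contains an edge of $H$.*

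*Proof.* Restrict every test to the vertex set of $P$. In both cases we first build a graph $H_1$ greedily. A vertex is *saturated* once its $H_1$-degree equals $d$.

**Case (a).** While some edge of $P$ with unsaturated endpoints lies in more than $d$ tests negative for $H_1$, add it to $H_1$. At the end $|H_1|\le T/d$. So at most $2T/d^2$ vertices are saturated, and they meet at most $2T$ edges of $P$. Moreover, at most $T$ edges belong to $H_1$, and at most $T$ edges are the only edge of $P$ in some test.

Choose $e\in A$ of none of these three kinds. It lies in at most $d$ tests negative for $H_1$, and each of them contains another edge of $P$. Adding one such edge per test to $H_1$ gives $H$.

**Case (b).** Let $w(Q)$ be the number of edges of $P$ in the test $Q$. Since $\sum_{e\in A}\sum_{Q\supseteq e}1/w(Q)\le T$, some $e\in A$ satisfies $\sum_{Q\supseteq e}1/w(Q)\le1/8$. List the tests containing $e$ as $Q_1,Q_2,\dots$ in non-decreasing order of $w$. Then $j/w(Q_j)\le1/8$, that is,
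$$w(Q_j)\ge8j.\tag{5}$$
In particular, there are at most $n^2$ of these tests.

Process them in order. Let $S_j$ be the set of saturated vertices just before step $j$, so that $|S_j|\le2j/d$. If $Q_j\setminus S_j$ contains an edge of $P\setminus\{e\}$, put one such edge in $H_1$. Otherwise, *defer* $Q_j$.

If $Q_j$ is deferred, the bound on independent sets gives $|Q_j\setminus S_j|\le d+1$. Hence at most $(d+1)|S_j|\le4j$ edges join $Q_j\setminus S_j$ to $S_j$. By (5), the set $Q_j\cap S_j$ contains at least $8j-4j-1\ge3j$ edges of $P\setminus\{e\}$.

Number the saturated vertices $z_1,z_2,\dots$ in order of saturation. Form $H_2$ by keeping each edge $z_iz_{i'}$ of $P\setminus\{e\}$ independently with probability $1/\max\{i,i'\}$. Each such edge inside $S_j$ is kept with probability at least $d/(2j)$. So a deferred test contains no edge of $H_2$ with probability at most $\mathrm e^{-3d/2}$.

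Every vertex has expected $H_2$-degree at most $1+\ln n\le d/6$. By (A2), its degree exceeds $d$ with probability at most $2^{-d}$. Since $n^2\mathrm e^{-3d/2}+n2^{-d}<1$, some outcome of $H_2$ has an edge in every deferred test and has maximum degree at most $d$. Take $H=H_1\cup H_2$. ∎

### C. The Two-Stage Lower Bound

**Lemma 8.** *Consider a two-stage scheme for $\mathcal G$ with at most $T$ tests, where $T\ge k$. Let $G_0\in\mathcal G$, and let $P\subseteq\mathcal{PD}(G_0)$, with $\mathcal{PD}$ taken with respect to the first stage. Suppose that $P$ satisfies (a) or (b) of Lemma 7. Suppose also that $G_0\cup H\cup\{e\}\in\mathcal G$ whenever $e\in P$ and $H\subseteq P$ has maximum degree at most $2d$. Then $|P|<9T$.*

*Proof.* Otherwise $A:=P\setminus G_0$ has at least $8T$ edges. Apply Lemma 7 to the second stage that the scheme uses on $G_0$, obtaining $e$ and $H$. By (P2), the scheme uses this same second stage on the distinct graphs $G_0\cup H$ and $G_0\cup H\cup\{e\}$. These graphs lie in $\mathcal G$ and give identical outcomes in both stages, a contradiction. ∎

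**Theorem 4.** *Under (2), we have $T_2(\mathcal G)=\Omega(\Psi)$.*

*Proof.* In the first two steps, $T$ denotes the cost of an optimal two-stage scheme, so $T\ge k$ by Lemma 1. We apply Section IV-A to its first stage. The absolute constant $\epsilon>0$ is sufficiently small, and implied constants in the estimates do not depend on it.

**Step 1: $T_2(\mathcal G)=\Omega(k^{3/4}\min\{\Delta,\sqrt n\})$.** For $\Delta<5$, this follows from $T\ge k$. Otherwise set
$$d=\lfloor\Delta/5\rfloor\ge\Delta/10,\qquad\kappa=k/160\le nd/32,\qquad N=\min\{d^2,\lfloor n/4\rfloor\}\le k.$$
Suppose that $T\le\epsilon k^{3/4}\sqrt N$. Since $T\ge k$, we have $\sqrt k\le\epsilon^2N$, and therefore
$$\mu\le38T/\sqrt k\le38\epsilon^2N\le\min\{N/2,\kappa\}.$$
It follows that $b=\Omega(k^{3/2}/T)$. Also $b\le\sqrt k\le N$.

Apply Lemma 5 to any $B\subseteq W$ of size $b$, and choose $U\subseteq X$ of size $N$. Let $G_0=G_1\cup G_2$, and let $P$ consist of the pairs between $B$ and $U$ that $G_2$ masks. Then $P$ has maximum degree at most $N\le d^2$, and
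$$|P|\ge b(N-\mu)=\Omega(k^{3/2}N/T)=\Omega(T/\epsilon^2).$$

Every graph $G_0\cup H\cup\{e\}$ as in Lemma 8 has maximum degree at most $4d+1\le\Delta$. Since every edge of $H$ meets $B$, it has at most $2\kappa+2db+1\le k/80+2k/5+1\le k$ edges. This contradicts Lemma 8 for small $\epsilon$.

**Step 2: $T_2(\mathcal D(n,\Delta))=\Omega(n\Delta^{6/5})$ for $\Delta\le\sqrt n$.** Here $k=\lfloor n\Delta/2\rfloor$, so membership in the class depends only on degrees. By Lemma 1, we may assume that $n$ is large and $\Delta>\log^5n$. Set $d=\lfloor\Delta/11\rfloor\ge6(1+\ln n)$ and $\kappa=nd/32$.

Suppose that $\lambda=T/\kappa\le\epsilon d^{1/5}$. Then Lemma 6 applies. With $N:=mt/2$, we have
$$N=\Theta\big(d\sqrt{n/\lambda}\big),\qquad b=\Theta\big(\sqrt{nd}/\lambda\big),\qquad\mu=\Theta\big(\lambda\sqrt{nd}\big).$$
Thus $b/N=O(d^{-1/2})$ and $\mu/N=O(d^{-1/5})$. For large $n$, this gives $b\le N$ and $\mu\le N/2$. We now make three choices.

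1. Apply Lemma 6 to $W$, obtaining $U'$ and $J'$. Choose $B\subseteq U'$ of size $b$.
2. Apply Lemma 5 to $B$, obtaining $G_2$ and $X$.
3. Apply Lemma 6 to $X$, obtaining $U$ and $J$.

The graph $G_0=G_1\cup G_2\cup J'\cup J$ has maximum degree at most $8d$. Let $P$ be the subgraph of $\mathcal{PD}(G_0)$ induced on $B\cup U$. Its vertex set is a union of at most $2m\le d$ cliques, so it satisfies condition (b) of Lemma 7. Moreover, since $T=\lambda nd/32$,
$$|P|\ge b(N-\mu)=\Omega\big(nd^{3/2}\lambda^{-3/2}\big)=\Omega\big(T\,d^{1/2}\lambda^{-5/2}\big)=\Omega\big(T\epsilon^{-5/2}\big).$$
Every graph $G_0\cup H\cup\{e\}$ as in Lemma 8 has maximum degree at most $10d+1\le\Delta$. This contradicts Lemma 8 for small $\epsilon$. Hence $T>\epsilon d^{1/5}\kappa=\Omega(n\Delta^{6/5})$.

**Step 3: Combining the bounds.** If $\Delta^3>k$, then $k\Delta^{1/5}\le k^{3/4}\Delta$, and Step 1 alone gives $\Omega(\Psi)$.

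Otherwise let $n'=\lfloor2k/\Delta\rfloor$, so that $2\Delta^2\le n'\le n$. After adding isolated vertices, $\mathcal D(n',\Delta)$ is a subclass of $\mathcal G$. Step 2 then gives $T_2(\mathcal G)=\Omega(k\Delta^{1/5})$, and Step 1 gives $T_2(\mathcal G)=\Omega(k^{3/4}\Delta)$. Together these give $\Omega(\Psi)$. ∎

Theorem 2(a) and Lemma 1 give the exact order for small degrees.

**Corollary 1.** *If $\Delta=O(\log n)$, then $T_2(\mathcal D(n,\Delta))=\Theta(n\Delta\log n)$. In particular, matchings and Hamiltonian cycles can be learned deterministically in two stages with $O(n\log n)$ tests.*

Finally, an Erdős–Rényi graph with $\Theta(k)$ expected edges has maximum degree $O(k/n+\log n)$ with high probability. Substituting these parameters into Theorems 2 and 4 gives the following.

**Corollary 2.** *Fix $\theta\in(0,1)$, and let $k=\Theta(n^{2\theta})$ and $\Delta=\Theta(k/n+\log n)$ satisfy (2). If $\theta\le1/2$, then $T_2(\mathcal G)=O(k\log n)$. If $\theta>1/2$, then $T_2(\mathcal G)$ is $\Omega(n^{\tau})$ and $O(n^{\tau}\log n)$, where*
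$$\tau=\begin{cases}(12\theta-1)/5,&1/2<\theta\le8/11,\\(7\theta-2)/2,&8/11\le\theta\le3/4,\\(3\theta+1)/2,&3/4\le\theta<1.\end{cases}$$
*In all three ranges $\tau>2\theta$. So for $\theta>1/2$, three stages are necessary and sufficient for zero-error recovery with $O(k\log n)$ tests.*

## V. Conclusion

We have described the worst-case possibly defective set for graphs whose edge count and maximum degree obey the typicality bounds of [1]. For a good design it consists of a few stars and a sparse remainder, and no design with a comparable number of tests avoids the stars. This determines the cost of deterministic two-stage recovery up to one logarithm, and up to a constant for bounded degrees. Questions that remain include: (i) removing the logarithmic gap; (ii) constructing the first stage explicitly; (iii) finding the heavy vertices and the remainder in time nearly linear in $k$ for all graphs simultaneously; and (iv) treating degrees between $\sqrt k$ and $k$.

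## Appendix: Concentration Inequalities

We use two standard bounds; see [15].

If $Y$ is a function of independent random variables, and changing the $i$-th variable changes $Y$ by at most $c_i$, then for every real $\eta$,
$$\mathbb E\big[\mathrm e^{-\eta(Y-\mathbb EY)}\big]\le\exp\Big(\frac{\eta^2}8\sum_ic_i^2\Big).\tag{A1}$$

If $Y$ is a sum of independent Bernoulli variables and $x>\mathbb EY$, then
$$\mathbb P[Y\ge x]\le(\mathrm e\,\mathbb EY/x)^x.\tag{A2}$$
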